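\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\size}[1]{|#1|_{\G}}

\begin{document}

\title{\Large A Short Proof of Asymptotic Normality in\\
Multidimensional Regression with Interactive Fixed-Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic normality theorem of \cite{freeman} for slope coefficients in multidimensional panels with interactive fixed-effects, allowing heteroskedasticity and correlation in every dimension. All remainder terms are handled by one inequality, a Cauchy-Schwarz bound for conditionally independent vectors. No factor analysis, tensor decomposition or kernel bound is needed. The rate condition of the theorem is shown to fail for the weighted-within estimator when the noise is i.i.d. The same inequality proves normality of that estimator under conditions it can satisfy.
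\end{abstract}

{\small\textbf{\textit{Keywords---}} Multidimensional panel data; interactive fixed-effects; Neyman orthogonality}

\section{Introduction}

Panels indexed by three or more dimensions, such as product, store and time, can contain unobserved effects that vary over all indices at once. For $\beta$ in the model
\begin{align*}
Y_{ijt}=X_{ijt}'\beta+\sum_{\ell=1}^L\lambda_{i\ell}\delta_{j\ell}\gamma_{t\ell}+\varepsilon_{ijt},
\end{align*}
\cite{freeman} proposes to estimate the parts of $Y$ and $X$ explained by the fixed-effects, and to run least squares on the residuals. The leading case is the weighted-within estimator, which subtracts kernel weighted means along each dimension. The main result of that paper, its Theorem~3, is asymptotic normality at rate $\sqrt N$, where $N$ is the number of cells. Below, the prefix F marks results and assumptions from the November 2026 version of that paper.

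The proof of Theorem~F3 has two layers. First, the product of the two nuisance errors is bounded with a rate for the estimated fixed-effects. That rate comes from the tensor argument behind Proposition~F2, together with the factor model theory of \cite{bai} and \cite{mw}. Second, the variances of the other two remainders are expanded over pairs of cells, and the diagonal and off-diagonal sums are bounded separately.

This paper makes two contributions. The first is a proof of Theorem~F3 that removes the first layer and replaces the second by one inequality. The result, Theorem~\ref{thm:main}, has the same conclusion under a subset of the hypotheses. Two of those hypotheses can be read in more than one way. They are read here as the original proof uses them, and Section~\ref{sect:reading} shows that the theorem is false under the alternative reading of either. The second contribution concerns the weighted-within estimator, which turns out to violate the rate condition of Theorem~F3 when the noise is i.i.d. Theorem~\ref{thm:ww} shows that the short proof covers it nonetheless.

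To see the idea, let $\eta$ and $\varepsilon$ be the noise in one regressor and in the outcome, and let $D$ and $a$ be the corresponding nuisance errors, all stacked as vectors in $\R^N$. The feasible score differs from the infeasible one by
\begin{align*}
(\eta+D)'(\varepsilon+a)-\eta'\varepsilon=D'\varepsilon+a'\eta+D'a .
\end{align*}
Measure a random vector $u$ by $\|\E uu'\|_F^{1/2}$ instead of by its length. The inner product of two independent vectors is at most of the order of the product of these sizes. A vector that is held fixed has size equal to its length, whereas weakly dependent noise has length of order $N^{1/2}$ but size of order $N^{1/4}$. Hence, if the nuisance errors have size $o_p(N^{1/4})$, all three terms are $o_p(\sqrt N)$ for the same reason. The weighted-within errors can be small in this sense even though their length is too large.

The ingredients have precedent. The estimator is of the type in \cite{robinson}. The three-term expansion and the device of conditioning on the nuisance estimates are standard, see \cite{dml}. The trace formula for the second moment of an inner product is familiar from high-dimensional testing, e.g.\ \cite{chenqin}. Lemma~\ref{lem:cs} below is a conditional matrix form of the first of two Cauchy-Schwarz steps in Freeman's off-diagonal bound. The second step passes to lengths, and omitting it is what allows one argument to give both theorems. That only the bias of a linear smoother needs a fast rate is known in partially linear models from \cite{speckman} and \cite{donald}, and underlies the double cross-fitting of \cite{neweyrobins} and \cite{mcclean}.

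The closest recent work is on two-way panels. \cite{fk} use the same expansion. Their Theorem~1 takes the behaviour of the three remainders as a hypothesis, to be verified separately. They also point out that estimated fixed-effects generally rule out the usual nuisance rate, and Proposition~\ref{prop:lower} below is a quantitative multidimensional version of that remark. \cite{bm} and \cite{cf} prove normality for cross-fitted two-way estimators based on clustering and on projections, respectively.

Section~\ref{sect:model} sets out the model, Section~\ref{sect:est} states the results, Section~\ref{sect:disc} discusses the assumptions, and Section~\ref{sect:conc} concludes. Proofs are in the appendix.

\section{Model}\label{sect:model}

The data are arrays of size $N_1\times\dots\times N_d$, each identified with its vectorisation in $\R^N$, where $N=\prod_nN_n$. The model is
\begin{align*}
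Y=X\beta^0+\A+\varepsilon,\qquad X=\Gamma_X+\eta,\qquad \Gamma_X=\E(X\mid\A),
\end{align*}
where $\A$ is the array of interactive fixed-effects and $\E\varepsilon=0$. The $N\times K$ matrices $X$, $\Gamma_X$ and $\eta$ have columns $X_k$, $\Gamma_{X_k}$ and $\eta_k$. The integers $d$ and $K$ are fixed and every $N_n\to\infty$. No restriction on the relative growth of the $N_n$ is used.

\subsection{Notation and preliminaries}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The flattening $T_{(n)}$ of an array $T$ is the $N_n\times(N/N_n)$ matrix whose rows are indexed by dimension $n$. Write $\Sigma_\varepsilon=\E\varepsilon\varepsilon'$ and $\Sigma_k=\E\eta_k\eta_k'$ for the $N\times N$ noise covariances.

For a $\sigma$-field $\G$ and a random vector $u$ with $\E(\|u\|^2\mid\G)<\infty$ almost surely, define the \emph{size} of $u$ given $\G$ as
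\begin{align*}
\size{u}:=\big\|\E(uu'\mid\G)\big\|_F^{1/2}.
\end{align*}
If $u$ is $\G$-measurable then $\size u=\|u\|$. If $u$ is independent of $\G$ then $\size u=\|\E uu'\|_F^{1/2}$.

\section{Estimation}\label{sect:est}

Section~\ref{sect:ww} defines the weighted-within estimator and records its rate of convergence. Section~\ref{sect:no} contains the main theorem, whose proof does not use Section~\ref{sect:ww}.

\subsection{Weighted-within estimator}\label{sect:ww}

Write $\A_{(n)}=\varphi^{(n)}F_n'$ with $\varphi^{(n)}\in\R^{N_n\times r_n}$, and let $\widehat\varphi^{(n)}$ be a matrix of proxies with rows $\widehat\varphi^{(n)}_i$. For a kernel $\kappa$ and bandwidths $h_n$, define
\begin{align*}
W_{n,ij}=\frac{\kappa\big(\|\widehat\varphi^{(n)}_i-\widehat\varphi^{(n)}_j\|/h_n\big)}
{\sum_{l}\kappa\big(\|\widehat\varphi^{(n)}_i-\widehat\varphi^{(n)}_l\|/h_n\big)},
\qquad M_n=\I_{N_n}-W_n .
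\end{align*}
The weighted-within transformation is $M=M_d\otimes\dots\otimes M_1$, the associated smoother is $S=\I_N-M$, and the estimator is
\begin{align*}
\widehat\beta_{\mathcal W}=(X'M'MX)^{-1}X'M'MY .
\end{align*}

\begin{assumption}[Weights]\label{ass:w}
The kernel is nonnegative and vanishes beyond some finite $U$. For each $n$, $W_n$ is well defined and $\max_j\sum_iW_{n,ij}=O_p(1)$.
\end{assumption}

These conditions are Assumptions~F5.(i), F5.(v) and F6.(iv).

\begin{proposition}[Rate of convergence]\label{prop:rate}
Let Assumption~\ref{ass:w} hold and $\|\A\|^2=O_p(N)$. Let $\mathcal J$ be a set of dimensions such that, for $n\in\mathcal J$, the smallest eigenvalue of $\varphi^{(n)\prime}\varphi^{(n)}/N_n$ is bounded away from zero with probability approaching one, and $\|\widehat\varphi^{(n)}-\varphi^{(n)}\|_F^2/N_n=O_p(C_n^{-2})$. Then
\begin{align*}
\|M\A\|=O_p(\sqrt N\rho_N),\qquad \rho_N:=\prod_{n\in\mathcal J}(C_n^{-1}+h_n).
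\end{align*}
If also $X'M'MX/N$ has a nonrandom positive definite probability limit and $X'M'M\varepsilon=O_p(\sqrt N)$, then $\widehat\beta_{\mathcal W}-\beta^0=O_p(\rho_N+N^{-1/2})$.
\end{proposition}

This is Proposition~F2. The proof in the appendix condenses Freeman's argument, and is included to keep the paper self-contained.

\subsection{Neyman orthogonal estimator}\label{sect:no}

For any estimates $\widehat\Gamma_X$ of $\Gamma_X$ and $\widehat\Gamma_Y$ of $\Gamma_X\beta^0+\A$, let
\begin{align*}
\widehat\beta_{IC}=(\widehat\eta'\widehat\eta)^{-1}\widehat\eta'(Y-\widehat\Gamma_Y),\qquad \widehat\eta=X-\widehat\Gamma_X .
\end{align*}
The implied estimate of the fixed-effects is $\widehat\A=\widehat\Gamma_Y-\widehat\Gamma_X\beta^0$. The nuisance errors are $a=\A-\widehat\A$ and $D=\Gamma_X-\widehat\Gamma_X$, with columns $D_k$.

\begin{assumption}[Noise]\label{ass:noise}~
\begin{enumerate}[(i).]
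\item $\|\Sigma_\varepsilon\|_F^2=O(N)$, and $\|\Sigma_k\|_F^2=O(N)$ for each $k$.
\item $\eta'\eta/N\xrightarrow{p}\Omega_X$, which is nonrandom and non-singular.
\item $\eta'\varepsilon/\sqrt N\xrightarrow{d}\mathcal N(0,\widetilde\Sigma)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Nuisance estimates]\label{ass:nuis}
For each $k$,
\begin{enumerate}[(i).]
\item $\|D_k\|$ and $\|a\|$ are $o_p(N^{1/4})$;
\item $D_k$ is independent of $\varepsilon$, and $a$ is independent of $\eta_k$.
\end{enumerate}
\end{assumption}

All of these are among the hypotheses of Theorem~F3. In Assumption~\ref{ass:noise}.(i), the squared off-diagonal entries sum to $O(N)$ by F14. The diagonal entries are bounded by F7.(i) and F7.(iii), since $\E\eta_{k,i}^2\le\E X_{k,i}^2$. Assumption~\ref{ass:noise}.(ii) is the definition of the matrix $\Omega_X$ inverted in Theorem~F3, see F6.(i) and F10. Assumption~\ref{ass:noise}.(iii) is the central limit theorem imposed in F13.\footnote{As printed, F13 also gives the outer product of $\eta'\varepsilon/\sqrt N$ a nonrandom probability limit. This is incompatible with a normal limit and is presumably meant in expectation. It is not used here.} Assumption~\ref{ass:nuis}.(i) says that the root mean square errors are $o_p(N^{-1/4})$, as in F8.\footnote{The printed definition of the rate for $\widehat\Gamma_X$ uses $N^{-1}\|D'D\|_F^2$. Taken literally it gives $\|D_k\|=o_p(N^{1/8})$, which is also covered.} Assumption~\ref{ass:nuis}.(ii) is the independence in F7.(v) and F9, discussed in Section~\ref{sect:reading}.

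The only tool is the following.

\begin{lemma}[Cauchy-Schwarz for independent vectors]\label{lem:cs}
If $u,v\in\R^N$ are conditionally independent given $\G$, then
\begin{align*}
\E\big[(u'v)^2\mid\G\big]\le\size u^2\,\size v^2 .
\end{align*}
In particular, $\size u\size v=o_p(\sqrt N)$ implies $u'v=o_p(\sqrt N)$.
\end{lemma}

\begin{theorem}[Normality with heteroskedastic and correlated noise]\label{thm:main}
Under Assumptions~\ref{ass:noise} and~\ref{ass:nuis},
\begin{align*}
\sqrt N\big(\widehat\beta_{IC}-\beta^0\big)
=\Omega_X^{-1}\frac{\eta'\varepsilon}{\sqrt N}+o_p(1)
\xrightarrow{d}\mathcal N\big(0,\Omega_X^{-1}\widetilde\Sigma\,\Omega_X^{-1}\big).
\end{align*}
\end{theorem}

Theorems~F1 and~F2 are special cases. In both, the noise is independent across cells with bounded variances, so Assumption~\ref{ass:noise}.(i) holds. Theorem~F2 assumes the central limit theorem. In the homoskedastic i.i.d.\ setting of Theorem~F1 it follows from the Lindeberg-L\'evy theorem, with $\widetilde\Sigma=\sigma_\varepsilon^2\Omega_X$.

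The choice $\widehat\Gamma_X=SX$ and $\widehat\Gamma_Y=SY$ gives $\widehat\beta_{IC}=\widehat\beta_{\mathcal W}$, with
\begin{align}\label{eq:wwerr}
D_k=M\Gamma_{X_k}-S\eta_k,\qquad a=M\A-S\varepsilon .
\end{align}
Each error is a smoothing bias less smoothed noise. Theorem~\ref{thm:main} applies whenever these errors satisfy Assumption~\ref{ass:nuis}, but Section~\ref{sect:rate} shows that i.i.d.\ noise makes them too long. The next assumption places the rate on the bias alone. Let $\lambda_N=\max\{\|\Sigma_\varepsilon\|,\|\Sigma_1\|,\dots,\|\Sigma_K\|\}$.

\begin{assumption}[Smoother]\label{ass:smooth}~
\begin{enumerate}[(i).]
\item $\eta$, $\varepsilon$ and $(\A,W_1,\dots,W_d)$ are mutually independent.
\item $\|M\A\|$ and each $\|M\Gamma_{X_k}\|$ are $o_p(N^{1/4})$.
\item $\lambda_N\|W_n\|_F=o_p(\sqrt{N_n})$ for each $n$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Normality of the weighted-within estimator]\label{thm:ww}
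Under Assumptions~\ref{ass:w}, \ref{ass:noise} and~\ref{ass:smooth}, the conclusion of Theorem~\ref{thm:main} holds for $\widehat\beta_{\mathcal W}$.
\end{theorem}

\section{Discussion}\label{sect:disc}

This section examines the assumptions. Nothing in it is needed to prove Theorems~\ref{thm:main} and~\ref{thm:ww}.

\subsection{Rate conditions and bandwidths}\label{sect:rate}

\begin{proposition}[Lower bound on weighted-within errors]\label{prop:lower}
Let $d\ge3$, and let the entries of $\eta_k$ be i.i.d.\ from a fixed law with variance $\sigma^2>0$ and finite fourth moment. However the weights depend on the data, the error in \eqref{eq:wwerr} satisfies $\|D_k\|^2\ge\sigma^2N^{2/3}/5$ with probability approaching one. The same statement holds with $(\varepsilon,a)$ in place of $(\eta_k,D_k)$.
\end{proposition}

Thus Assumption~F8, which requires $\|D_k\|^2=o_p(N^{1/2})$, excludes the weighted-within estimator under i.i.d.\ noise at every bandwidth.

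Assumption~\ref{ass:smooth} does not. Suppose $\lambda_N$ is bounded, as it is when the noise covariances have bounded absolute row sums. For the usual compactly supported kernels, Lemma~\ref{lem:weights} then verifies Assumptions~\ref{ass:w} and~\ref{ass:smooth}.(iii) when $N_nh_n^{r_n}\to\infty$. Proposition~\ref{prop:rate} verifies Assumption~\ref{ass:smooth}.(ii) for $\A$ when $\rho_N=o(N^{-1/4})$. For example, if $C_n=\sqrt{N_n}$ and $r_n\le3$ in every dimension, and each $\Gamma_{X_k}$ is a fixed multiple of $\A$, then $h_n=N_n^{-3/10}$ meets all of the rate conditions.

\cite{freeman} remarks that under i.i.d.\ noise an arbitrarily slow rate for $\widehat\Gamma_X$ suffices if $\|M\A\|=O_p(1)$. The present argument confirms this under the other conditions of Theorem~\ref{thm:ww}, for any noise with bounded $\lambda_N$. Put $g=M\Gamma_{X_k}$ and $b=M\A$, and insert \eqref{eq:moments} into the equality in \eqref{eq:trace}. Each remainder then has conditional second moment at most
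\begin{align*}
(g'b)^2+O_p\big(\|g\|^2+\|b\|^2\big)+o_p(N),
\end{align*}
and $\E(\|D_k\|^2\mid\G)=\|g\|^2+o_p(N)$. So Assumption~\ref{ass:smooth}.(ii) may be weakened to the requirement that $\|g\|$, $\|b\|$ and $g'b$ are $o_p(\sqrt N)$.

\subsection{Reading the original hypotheses}\label{sect:reading}

Assumption~F9 is introduced in words as independence between arrays, but is displayed one cell at a time. The original proof needs more than the display, because it factorises moments involving two cells,
\begin{align}\label{eq:factor}
\E(u_iu_jv_iv_j)=\E(u_iu_j)\,\E(v_iv_j),\qquad (u,v)=(D_k,\varepsilon)\text{ or }(a,\eta_k).
\end{align}
Example~\ref{ex:cell} shows that the theorem is false with independence in single cells only. Assumption~\ref{ass:nuis}.(ii) therefore takes the arrays to be independent. One could instead assume exactly what the original calculation uses, namely \eqref{eq:factor} with the rates holding in mean square. The proof here covers that version too. With $\G$ trivial, \eqref{eq:factor} is all that Lemma~\ref{lem:cs} needs, and $\size u^2\le\E\|u\|^2$.

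The symbol $\widehat\A$ is also used in two ways in \cite{freeman}. The error identity from which the proof of Theorem~F3 starts requires $\widehat\A=\widehat\Gamma_Y-\widehat\Gamma_X\beta^0$, which is the definition adopted here. For the weighted-within estimator this equals $S\A+S\varepsilon$, whereas the surrounding text takes $\widehat\A=S\A$. With the latter definition the identity omits the term $-\widehat\eta'S\varepsilon$. Example~\ref{ex:smooth} shows that this term can change the limiting variance, so the theorem is false under that reading. Theorem~\ref{thm:ww} gives conditions under which the term is harmless.

Finally, independence is a hypothesis here, as it is in Theorem~F3. For Assumption~\ref{ass:smooth}.(i) the proxies may be functions of the fixed-effects and of auxiliary data independent of the noise. No claim is made that proxies computed from the estimation sample satisfy it, and the sample splitting scheme of \cite{freeman} is not analysed.

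\section{Conclusion}\label{sect:conc}

Asymptotic normality of the orthogonal estimator in multidimensional panels follows from an algebraic identity and one inequality for independent vectors. The tensor structure and the preliminary factor estimates matter only for checking the rate conditions. Measuring nuisance errors by their second moment matrices also brings the weighted-within estimator inside the same proof.

\appendix
\section{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}
\renewcommand{\theexample}{A.\arabic{example}}

\subsection{Proofs of main paper results}

\begin{proof}[\bf Proof of Proposition~\ref{prop:rate}]
The rows of $W_n$ are probability vectors, so Jensen's inequality gives $\|W_nx\|^2\le\sum_jx_j^2\sum_iW_{n,ij}$. Hence, by Assumption~\ref{ass:w} alone,
\begin{align}\label{eq:Mn}
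\|M_n\|=O_p(1).
\end{align}
Let $P_n$ be the orthogonal projection on the columns of $\varphi^{(n)}$ for $n\in\mathcal J$, and the identity otherwise. Since $P_n\A_{(n)}=\A_{(n)}$ for every $n$,
\begin{align*}
\|M\A\|=\|(M_dP_d\otimes\dots\otimes M_1P_1)\A\|\le\|\A\|\prod_n\|M_nP_n\| .
\end{align*}
Each row of $M_n\widehat\varphi^{(n)}$ is an average of vectors of length at most $Uh_n$. So for $n\in\mathcal J$, with $\sigma_{\min}$ the smallest singular value,
\begin{align*}
\|M_nP_n\|\le\frac{\|M_n\varphi^{(n)}\|}{\sigma_{\min}(\varphi^{(n)})}
\le\frac{\sqrt{N_n}\,Uh_n+\|M_n\|\,\|\varphi^{(n)}-\widehat\varphi^{(n)}\|_F}{\sigma_{\min}(\varphi^{(n)})},
\end{align*}
which is $O_p(h_n+C_n^{-1})$. This proves the first claim. The second follows from $\widehat\beta_{\mathcal W}-\beta^0=(X'M'MX)^{-1}(MX)'(M\A+M\varepsilon)$ and $\|MX\|=O_p(\sqrt N)$.
\end{proof}

The next two proofs are the whole argument for the main theorem.

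\begin{proof}[\bf Proof of Lemma~\ref{lem:cs}]
Since $(u'v)^2=\tr(uu'vv')$, conditional independence and the Cauchy-Schwarz inequality for matrices give
\begin{align}\label{eq:trace}
\E\big[(u'v)^2\mid\G\big]=\tr\big\{\E(uu'\mid\G)\,\E(vv'\mid\G)\big\}\le\size u^2\,\size v^2 .
\end{align}
By the conditional Markov inequality, $\Pr(|u'v|>t\sqrt N)\le\E\min\{1,\size u^2\size v^2/(t^2N)\}$ for each $t>0$. The second claim follows by bounded convergence.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By definition $\widehat\eta=\eta+D$ and $Y-\widehat\Gamma_Y=\widehat\eta\beta^0+\varepsilon+a$. Because $\|\eta\|=O_p(\sqrt N)$ and $\|D\|=o_p(\sqrt N)$, it follows that $\widehat\eta'\widehat\eta/N=\Omega_X+o_p(1)$, and so
\begin{align*}
\sqrt N\big(\widehat\beta_{IC}-\beta^0\big)
=\big(\Omega_X+o_p(1)\big)^{-1}\,\frac{\eta'\varepsilon+D'\varepsilon+\eta'a+D'a}{\sqrt N}.
\end{align*}
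For each $k$, apply Lemma~\ref{lem:cs} with $(u,v,\G)$ equal in turn to
\begin{align*}
\big(D_k,\ \varepsilon,\ \sigma(D_k)\big),\qquad
\big(a,\ \eta_k,\ \sigma(a)\big),\qquad
\big(D_k,\ a,\ \sigma(D_k,a)\big).
\end{align*}
In each triple the nuisance errors are $\G$-measurable, so have size $o_p(N^{1/4})$ by Assumption~\ref{ass:nuis}.(i). The noise vector, where present, is independent of $\G$ by Assumption~\ref{ass:nuis}.(ii), so has size $O(N^{1/4})$ by Assumption~\ref{ass:noise}.(i). Hence $D'\varepsilon$, $\eta'a$ and $D'a$ are $o_p(\sqrt N)$. Assumption~\ref{ass:noise}.(iii) and Slutsky's theorem finish the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ww}]
Repeat the last proof with $\G=\sigma(\A,W_1,\dots,W_d)$ in all three triples. By \eqref{eq:wwerr} and Assumption~\ref{ass:smooth}.(i), $(D_k,\eta_k)$ and $(a,\varepsilon)$ are independent given $\G$, and the noise vectors again have size $O(N^{1/4})$. It suffices to show that $\size{D_k}$ and $\size a$ are $o_p(N^{1/4})$. Indeed, this also gives $\E(\|D_k\|^2\mid\G)\le\sqrt N\size{D_k}^2=o_p(N)$, and hence $\|D\|=o_p(\sqrt N)$ by the same Markov step.

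Telescoping gives
\begin{align*}
S=\sum_{n=1}^d\I_{N_d}\otimes\dots\otimes\I_{N_{n+1}}\otimes W_n\otimes M_{n-1}\otimes\dots\otimes M_1 .
\end{align*}
By \eqref{eq:Mn}, $\|S\|=O_p(1)$ and the $n$th summand has Frobenius norm $O_p(\sqrt{N/N_n})\|W_n\|_F$. Thus $\lambda_N\|S\|\,\|S\|_F=o_p(\sqrt N)$ by Assumption~\ref{ass:smooth}.(iii). With $g=M\Gamma_{X_k}$ and $b=M\A$,
\begin{align}\label{eq:moments}
\E(D_kD_k'\mid\G)=gg'+S\Sigma_kS',\qquad \E(aa'\mid\G)=bb'+S\Sigma_\varepsilon S' .
\end{align}
Both have Frobenius norm at most $\|g\|^2+\|b\|^2+\lambda_N\|S\|\,\|S\|_F=o_p(\sqrt N)$.
\end{proof}

\subsection{Supplementary results}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
Choose $n$ with the smallest $N_n$ and put $q=N/N_n$. Then $q\ge N^{2/3}$ and $N_n\le\sqrt q$. The matrix $M_n$ annihilates constants, so it is singular and $z'M_n=0$ for some unit vector $z$. Since $D_k=MX_k-\eta_k$, it follows that $z'(D_k)_{(n)}=-z'(\eta_k)_{(n)}$.

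Append independent rows with the same law to $(\eta_k)_{(n)}$, to form a $\lfloor q/4\rfloor\times q$ matrix $Z$. Then $\|D_k\|^2\ge\|z'(\eta_k)_{(n)}\|^2\ge\lambda_{\min}(ZZ')$. \cite{baiyin} prove that if a $p\times q$ matrix $Z$ has i.i.d.\ entries with mean zero, variance $\sigma^2$ and finite fourth moment, and $p/q\to y\in(0,1)$, then $\lambda_{\min}(ZZ')/q\xrightarrow{p}\sigma^2(1-\sqrt y)^2$. Here the limit is $\sigma^2/4$, which gives the claim. The same argument applies to $a=M(\A+\varepsilon)-\varepsilon$.
\end{proof}

The next lemma uses the covering argument of \cite{devroye} and \cite{spiegelman}.

\begin{lemma}[Verification of the conditions on the weights]\label{lem:weights}
Suppose that, for some $c>0$, $c\,\mathbf 1\{u\le c\}\le\kappa(u)\le c^{-1}\mathbf 1\{u\le U\}$ for all $u\ge0$. Let the proxies lie in $\R^r$ for fixed $r$, with $\|\widehat\varphi^{(n)}\|_F^2=O_p(N_n)$ and $N_nh_n^r\to\infty$. Then the column sums of $W_n$ are bounded and $\|W_n\|_F^2=o_p(N_n)$.
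\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:weights}]
Partition $\R^r$ into cubes of diameter $ch_n$, and let $m_i$ count the proxies in the cube containing proxy $i$. Then $W_{n,ij}\le c^{-2}/m_i$, and the terms $1/m_i$ sum to one over each occupied cube. Column $j$ involves only cubes within distance $Uh_n$ of proxy $j$. Their number is bounded, which proves the first claim.

Next, $\|W_n\|_F^2\le\sum_i\max_jW_{n,ij}$ is at most $c^{-2}$ times the number of occupied cubes. For fixed $R$, $O((1+R/h_n)^r)=o(N_n)$ cubes meet the ball of radius $R$ about the origin, and at most $\|\widehat\varphi^{(n)}\|_F^2/R^2$ proxies lie outside it. Divide by $N_n$, let $N_n\to\infty$, and then let $R\to\infty$.
\end{proof}

In both examples below $K=1$, $X=\eta$, the entries of $\varepsilon$ are i.i.d.\ $\mathcal N(0,1)$, and $\A$, $\eta$ and $\varepsilon$ are mutually independent. The entries of $\eta$ are random signs, independent across blocks of bounded size. Assumption~\ref{ass:noise} therefore holds with $\Omega_X=\widetilde\Sigma=1$, and the limit asserted by Theorem~F3 would be $\mathcal N(0,1)$.

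\begin{example}[Independence in single cells is not enough]\label{ex:cell}
Let the $\eta_i$ be independent and let $s=\prod_j\eta_j$. Take $\widehat\Gamma_X=0$ and $\widehat\Gamma_Y=\widehat\A=\A-s\eta/\sqrt N$. Then $D=0$ and $\|a\|=1$, so the rate conditions hold. Since $s\eta_i=\prod_{j\ne i}\eta_j$, each $\eta_i$ is independent of $(\A_i,\widehat\A_i)$. Yet
\begin{align*}
\sqrt N\big(\widehat\beta_{IC}-\beta^0\big)=s+\eta'\varepsilon/\sqrt N
\end{align*}
is the sum of a random sign and an independent standard normal.
\end{example}

\begin{example}[The term $S\varepsilon$ cannot be dropped]\label{ex:smooth}
Let $N_n=6m^2$ and $h_n=h=1/(2m)$ with $m\to\infty$, and let $\kappa$ be uniform on $[-3/2,3/2]$. Let $\A$ be the sum of the two outer products formed from the columns of $\varphi^{(n)}\in\R^{N_n\times2}$, and use exact proxies. Place the rows of $\varphi^{(n)}$ on $m$ circles about the origin, with radii in $[1,2]$ spaced $1/m$ apart. Each circle carries $m$ equally spaced clusters of six points, at arc positions $0,h,2h,2h,3h,4h$ within the cluster.\footnote{A uniform common shift of the radii, a random ordering of the circles and a uniform rotation give each proxy a smooth positive density on the annulus, as in F6.(iii), without changing $W_n$. By symmetry, the eigenvalues of $\varphi^{(n)\prime}\varphi^{(n)}/N_n$ are at least $1/2$ for $m\ge3$.} Then $W_n$ is block diagonal. The rows of each $6\times6$ block $B$ average uniformly over
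\begin{align*}
\{1,2\},\quad\{1,2,3,4\},\quad\{2,3,4,5\},\quad\{2,3,4,5\},\quad\{3,4,5,6\},\quad\{5,6\}.
\end{align*}
For $v=(1,-1,1,-1,1,-1)'$ this gives $Bv=0$ and $B'v=(1,1,0,0,-1,-1)'/4$, so $\|v-B'v\|^2=(25/24)\|v\|^2$.

On each product of $d$ clusters let $\eta$ equal $v\otimes\dots\otimes v$ times an independent random sign. Then $M\eta=\eta$ and $\|M'\eta\|^2=(25/24)^dN$. Hence $D=0$, while $\|\A-S\A\|=O_p(1)$ by Proposition~\ref{prop:rate}, and $\eta$ is independent of $(\A,S\A)$. So the rate and independence conditions hold if $\widehat\A$ is taken to be $S\A$. However, $\eta'M\A=o_p(\sqrt N)$ by Lemma~\ref{lem:cs}, and therefore
\begin{align*}
\sqrt N\big(\widehat\beta_{\mathcal W}-\beta^0\big)=\frac{\eta'M\A+(M'\eta)'\varepsilon}{\sqrt N}
\xrightarrow{d}\mathcal N\big(0,(25/24)^d\big).
\end{align*}
\end{example}

\end{document}
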